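# A Short Analysis for the Log-resolving Heuristic in Online Matching

Claude

*Autonomous unpublished manuscript*

We study the log-resolving algorithm of Wang, Yan and Bei for online edge-weighted bipartite matching with known i.i.d. arrivals and integer capacities and demands. Every edge is assumed to be usable at the start. Let $D$ be the largest demand and $R$ the largest capacity-demand ratio of an edge. Their main theorem states that $K$ re-solves give a competitive ratio of at least $\frac{1}{2D}\frac{1-\theta^{K+1}}{1-\theta}$, where $\theta=(1-\frac1D)e^{-R/D}$, provided the number of rounds after the last re-solve is much larger than every capacity. We prove this theorem by summing a single one-round inequality. The proof makes no approximation and needs only $D$ rounds after the last re-solve. Under that condition it gives the stronger ratio $1/\big(2+(1-\frac1D)\min\{R,D\}\big)$, which is at least $\frac1{D+1}$.

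*Key words:* online bipartite matching, re-solving heuristic, competitive ratio, potential function

## 1. Introduction

A platform owns several resources of limited capacity and receives one random request per round. It must immediately assign the request to a compatible resource or turn it away. An assignment earns a reward and permanently uses up as many units as the request demands. The resources may be warehouses that fill orders of several items, or cars that carry parties of several riders.

A natural policy solves a linear program (LP) for the expected demand, samples assignments from the solution, and occasionally re-solves the LP with the capacity that is left. Wang, Yan and Bei (2022) proposed the *log-resolving algorithm*, which re-solves each time a $1/D$ fraction of the remaining horizon has passed. Their main result, Theorem 1 of that paper, bounds its competitive ratio from below.

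Their proof has three parts. Markov's inequality bounds the reward between two re-solves. The probability that a resource stays untouched bounds the ratio of consecutive LP values. A recursion on conditional expectations of such ratios then combines the two estimates. Along the way, binomial probabilities are approximated by exponentials and rounding terms are dropped.

### Our Contribution

We replace the three parts by one observation. Value the current LP solution by discarding the edges that no longer fit and scaling the others by the fraction of capacity that is left. An edge can lose value only while it still fits, and that is exactly when it can earn reward. So the expected loss in each round can be charged to the expected reward of the same round. Re-solving can only raise the value, and summing over the rounds finishes the argument.

The **main contributions** are the following. They concern the model of Section 3.

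1. We prove the main theorem of Wang et al. as an exact inequality, with a stronger bound, whenever at least $D$ rounds follow the last re-solve (Theorem 1). This condition is weaker than theirs. The proof is self-contained and uses no tail bound, no ratio of random variables and no recursion over phases.
2. The argument gives a guarantee for every fixed re-solving schedule and all positive sampling ratios (Proposition 2).
3. For $D\ge2$ and a horizon of at least $D$ rounds, no such algorithm guarantees more than $1/D$ on all instances with largest demand $D$ (Theorem 2). This result is not needed for the proof of Theorem 1.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the algorithm and the results, and Section 5 concludes. The proofs are in the Appendix.

## 2. Literature Review

One line of work treats known i.i.d. arrivals with unit capacities and demands, starting with Feldman et al. (2009). For Poisson arrivals, Dütting et al. (2026) found the optimal unweighted ratio. Afshinmehr and Ashuri (2026) and Feldman and Molina (2026) obtained ratios slightly above $0.7$ with edge weights. The first two of these recent papers use potentials that add the reward already collected to an estimate of the reward still to come. Our proof follows this standard pattern.

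A second line allows requests of different sizes. Jiang et al. (2021) obtained a ratio of $0.319$ for online stochastic knapsack and generalized assignment by a different algorithm. Our subject is the analysis of the algorithm of Wang et al., and we do not claim the best ratio for the problem.

The closest technique comes from a third line, network revenue management. Ma et al. (2020) approximate the value function by a sum over products of basis functions. Each basis function tracks the remaining fraction of capacity and vanishes when its product is unavailable. They obtain a $1/(1+L)$ guarantee when a product uses at most $L$ resources, and they also treat multi-unit consumption. Our potential is of this kind, and the idea of such a potential is theirs. They build their policy from the approximation. We take the coefficients from the current LP solution and use the potential to analyze a given policy.

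### 2.1. Re-solving Heuristic

Re-solving is most often evaluated by regret, as in Bumpensanti and Wang (2020) and Vera and Banerjee (2021). Wang et al. (2022) evaluate it by the competitive ratio, and we know of no proof of their theorem other than their own. We keep one of their ideas, which is to bound the re-solved LP by a feasible solution made from the previous one. They retain the old solution only on untouched resources. We retain a scaled copy on every edge that still fits, and this lets one estimate do the work of their two.

## 3. Model

Let $G=(U,V,E)$ be a finite bipartite graph of resources $U$ and request types $V$. In each of $T$ rounds, one request arrives, with a type drawn independently from a known distribution. We use the following notation.

- $p_v$: the probability of type $v$.
- $c_u$, $d_v$: the capacity of $u$ and the demand of $v$, both positive integers.
- $w_{uv}\ge0$: the reward for a match along $(u,v)\in E$. The match consumes $d_v$ units of $u$.
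- $D=\max_v d_v$, $\;R=\max_{(u,v)\in E}c_u/d_v$, and $\rho=\min\{R,D\}$.

We assume that $d_v\le c_u$ on every edge and that $D\le\max_u c_u$. Wang et al. use the same conventions, in the proofs of their Lemma 1 and Theorem 1 respectively. In particular, $\rho\ge1$.

**LP formulation.** For a capacity vector $b$ and a horizon $S\ge1$, let $\mathrm{LP}(b,S)$ be the program

$$
\begin{aligned}
\max\quad & S\sum_{(u,v)\in E}p_vw_{uv}y_{uv}\\
\text{s.t.}\quad & \sum_{v:(u,v)\in E}p_vd_vy_{uv}\le \frac{b_u}{S} && \forall u\in U, &&\text{(1a)}\\
& \sum_{u:(u,v)\in E}y_{uv}\le1 && \forall v\in V, &&\text{(1b)}\\
& y_{uv}\ge0,\ \text{ and } y_{uv}=0 \text{ if } b_u<d_v && \forall (u,v)\in E. &&\text{(1c)}
\end{aligned}
$$

Write $\mathrm{OPT}$ for the optimal value of $\mathrm{LP}(c,T)$.

**Competitive Ratio Analysis.** Let $\mathrm{ALG}$ be the reward of the algorithm and $\mathrm{OFF}$ the best reward achievable in hindsight. The competitive ratio is $\mathrm{CR}=\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OFF}]$, where we assume $\mathbb E[\mathrm{OFF}]>0$. The following bound is standard.

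**Proposition 1.** $\mathbb E[\mathrm{OFF}]\le\mathrm{OPT}$.

## 4. Randomized Algorithms

### 4.1. Sampling with Re-solving

Fix integer times $0=t_0<t_1<\dots<t_K\le T-1$ and sampling ratios $\alpha_0,\dots,\alpha_K\in(0,1]$. Put $T_i=T-t_i$ and $t_{K+1}=T$.

> **Algorithm 1.** For $i=0,\dots,K$:
>
> 1. Let $b$ be the capacities left after $t_i$ rounds, and let $y$ be any optimal solution of $\mathrm{LP}(b,T_i)$.
> 2. In each round $t_i+1,\dots,t_{i+1}$, observe the type $v$ and pick resource $u$ with probability $\alpha_iy_{uv}$. If a resource is picked and has at least $d_v$ units left, make the match. Otherwise reject the request.

The log-resolving algorithm, which is Algorithm 3 of Wang et al. with $\gamma=1/D$, is the case

$$
t_{i+1}=t_i+\lceil T_i/D\rceil\quad(0\le i<K),\qquad \alpha_i=\frac{T_i/D}{\lceil T_i/D\rceil}\quad(0\le i\le K).
$$

### 4.2. Re-solving Heuristic

**4.2.1. One match destroys little usable capacity.** Define the capacity *usable by type $v$* as

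$$
f_v(x)=\begin{cases}x,& x\ge d_v,\\ 0,& x<d_v.\end{cases}
$$

**Lemma 1.** *Let $(u,v)$ and $(u,v')$ be edges, and let $x$ be an integer with $d_{v'}\le x\le c_u$. Then $f_v(x)-f_v(x-d_{v'})\le\rho\, d_{v'}$.*

**4.2.2. The reward pays for the loss under any schedule.** Weighting each edge of the current LP solution by its usable capacity gives the potential described in Section 1. Tracking it over one round yields the following bound.

**Proposition 2.** *For all times and sampling ratios as in Section 4.1, Algorithm 1 satisfies $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/B$, where*

$$
B=\max_{0\le i\le K}\left\{\frac1{\alpha_i}+\rho\Big(1-\frac1{T_i}\Big)\right\}.
$$

**4.2.3. The log-resolving bound follows by substitution.**

**Theorem 1.** *Let $\theta=(1-\frac1D)e^{-R/D}$. If $T_K\ge D$, the log-resolving algorithm satisfies*

$$
\mathrm{CR}\;\ge\;\frac{1}{2+(1-\frac1D)\rho}\;\ge\;\frac{1}{2D(1-\theta)}\;\ge\;\frac1{2D}\cdot\frac{1-\theta^{K+1}}{1-\theta}.
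$$

Wang et al. state the last bound under the hypothesis $T_K\gg\max_u c_u$. Since $\max_u c_u\ge D$, Theorem 1 contains their theorem.

### 4.3. Quality of the Bound

Because $\rho\le D$, the first bound of Theorem 1 is at least $\frac1{D+1}$. The following instance shows that a guarantee in terms of $D$ alone cannot be much better.

**Instance 1.** *Let $T\ge D\ge2$ and $0<\epsilon<1/T$. There is one resource, of capacity $D$, and there are two types.*

- *A small request has demand $1$, reward $\epsilon$ and probability $1-\epsilon$.*
- *A large request has demand $D$, reward $1/\epsilon$ and probability $\epsilon$.*

**Theorem 2 (Upper Bound).** *Fix $T\ge D\ge2$ and any times and sampling ratios as in Section 4.1. On Instance 1, Algorithm 1 satisfies $\limsup_{\epsilon\to0}\mathrm{CR}\le1/D$.*

Proposition 2 with $K=0$ and $\alpha_0=1$ already gives $\frac1{D+1}$. So for $T\ge D\ge2$, re-solving can improve the worst case over instances with largest demand $D$ by at most a factor of $1+\frac1D$. It can help more on particular instances, as the examples and experiments of Wang et al. show.

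## 5. Conclusions

The main theorem of Wang, Yan and Bei follows from a potential that falls, in expectation, by at most a fixed multiple of each round's reward. The schedule enters only through the constant $B$, and the theorem holds exactly once $T_K\ge D$. We have not treated their refinement that replaces $D$ by an expected demand. It would be interesting to know whether a similar potential gives that result too.

## Appendix. Proofs

### A.1. Proofs of Section 3

**Proposition 1.** $\mathbb E[\mathrm{OFF}]\le\mathrm{OPT}$.

*Proof.* Let $X_{uv}$ count the matches along $(u,v)$ in an optimal hindsight solution. Put $y_{uv}=\mathbb E[X_{uv}]/(Tp_v)$, or $0$ if $p_v=0$. Resource $u$ supplies at most $c_u$ units, and type $v$ arrives $Tp_v$ times in expectation. So $y$ is feasible for $\mathrm{LP}(c,T)$, and its value is $\mathbb E[\mathrm{OFF}]$. □

### A.2. Proofs of Section 4

**Lemma 1.** *For edges $(u,v),(u,v')$ and an integer $d_{v'}\le x\le c_u$, we have $f_v(x)-f_v(x-d_{v'})\le\rho\,d_{v'}$.*

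*Proof.* If $x-d_{v'}\ge d_v$, the difference equals $d_{v'}$. Otherwise it is at most $x$, and we have both $x\le d_{v'}+D-1\le Dd_{v'}$ and $x\le c_u\le Rd_{v'}$. □

**Proposition 2.** *Algorithm 1 satisfies $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/B$.*

*Proof.* Fix $0\le t<T$, and let $i$ satisfy $t_i\le t<t_{i+1}$. Write $\mathbb E_t$ for expectation given everything that precedes round $t+1$, including any LP solved at time $t$. Let $y$ be the solution of $\mathrm{LP}(b,T_i)$ in use. Let $C\le b$ be the current capacities, and let $F=\{(u,v)\in E:C_u\ge d_v\}$ be the set of edges that still fit. Define

$$
A_t=\sum_{(u,v)\in F}p_vw_{uv}y_{uv},\qquad
\Phi_t=\sum_{(u,v)\in F}p_vw_{uv}y_{uv}\,\frac{C_u}{b_u},
$$

and set $\Phi_T=0$. Then $\Phi_t\le A_t$, and the reward $r_{t+1}$ of round $t+1$ satisfies $\mathbb E_t[r_{t+1}]=\alpha_iA_t$. When $t=t_i$, we have $C=b$, so $T_i\Phi_t$ is the optimal value of the LP just solved. In particular, $T\Phi_0=\mathrm{OPT}$.

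Let $C'$ be the capacities after round $t+1$. Put $z_{uv}=y_{uv}f_v(C'_u)/b_u$ on $F$, and $z_{uv}=0$ elsewhere. If $t+1<T$, then

$$
\Phi_{t+1}\ge\sum_{(u,v)\in F}p_vw_{uv}z_{uv}. \tag{2}
$$

Without a re-solve at time $t+1$, this is an equality by definition. With a re-solve, it holds because $z$ is feasible for $\mathrm{LP}(C',T_{i+1})$. Indeed, $0\le z\le y$, and $z_{uv}=0$ when $C'_u<d_v$, which gives (1b) and (1c). Constraint (1a) for $y$ gives $\sum_vp_vd_vz_{uv}\le C'_u/T_i\le C'_u/T_{i+1}$.

For $(u,v)\in F$, Lemma 1 and (1a) give

$$
\mathbb E_t\big[C_u-f_v(C'_u)\big]\le\rho\,\mathbb E_t[C_u-C'_u]\le\rho\,\alpha_i\sum_{v'}p_{v'}d_{v'}y_{uv'}\le\frac{\rho\,\alpha_ib_u}{T_i}.
$$

Multiply by $p_vw_{uv}y_{uv}/b_u$ and sum over $F$. By (2), we get $\Phi_t-\mathbb E_t[\Phi_{t+1}]\le\rho\alpha_iA_t/T_i$ whenever $t+1<T$. Since $T-t\le T_i$, it follows that

$$
(T-t)\Phi_t-(T-t-1)\,\mathbb E_t[\Phi_{t+1}]\;\le\;A_t+(T_i-1)\frac{\rho\,\alpha_iA_t}{T_i}\;\le\;B\,\mathbb E_t[r_{t+1}].
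$$

This also holds for $t=T-1$, where the left side is just $\Phi_t$. Take expectations and sum over $t=0,\dots,T-1$. The left side telescopes to $T\Phi_0=\mathrm{OPT}$, and the right side sums to $B\,\mathbb E[\mathrm{ALG}]$. □

**Theorem 1.** *If $T_K\ge D$, the log-resolving algorithm has $\mathrm{CR}\ge\frac1{2+(1-1/D)\rho}\ge\frac1{2D(1-\theta)}\ge\frac1{2D}\frac{1-\theta^{K+1}}{1-\theta}$.*

*Proof.* We have $1/\alpha_i\le1+D/T_i$ and $T_i\ge D\ge\rho$. Hence

$$
B\le\max_i\Big\{1+\rho+\frac{D-\rho}{T_i}\Big\}\le2+\Big(1-\frac1D\Big)\rho,
$$

and Propositions 1 and 2 give the first inequality. Next, $1-e^{-x}\ge x/2$ on $[0,1]$, so $1-e^{-R/D}\ge1-e^{-\rho/D}\ge\rho/(2D)$. Therefore

$$
2D(1-\theta)=2+2(D-1)\big(1-e^{-R/D}\big)\ge2+\Big(1-\frac1D\Big)\rho,
$$

which gives the second inequality. The third holds because $0\le\theta<1$. □

**Theorem 2 (Upper Bound).** *For fixed $T\ge D\ge2$, Algorithm 1 has $\limsup_{\epsilon\to0}\mathrm{CR}\le1/D$ on Instance 1.*

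*Proof.* While the resource is untouched, the solution in use is optimal for $\mathrm{LP}(D,S)$ for some $S\le T$. This LP is a fractional knapsack in which the large type has the higher reward per unit. Since $\epsilon<1/T$ and $D\le T$, its solution has $y_{\rm large}=1$ and

$$
(1-\epsilon)\,y_{\rm small}=\min\Big\{1-\epsilon,\ \frac DS-\epsilon D\Big\}\ge\frac DT-\epsilon D.
$$

So in any round that starts with an untouched resource, the probability of matching a large request is at most $q=\frac{\epsilon T}{D(1-\epsilon T)}$ times the probability of matching a small one. A large request can only be the first match. Summing over rounds, the probability that one is ever matched is at most $q$ times the probability that the first match is small, and hence at most $q$. Thus

$$
\mathbb E[\mathrm{ALG}]\le\frac q\epsilon+D\epsilon,\qquad \mathbb E[\mathrm{OFF}]\ge\frac{1-(1-\epsilon)^T}{\epsilon}.
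$$

As $\epsilon\to0$, these two bounds tend to $T/D$ and $T$. □
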